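# ALGORITHM-BASED ERROR BOUNDS WITHOUT REGULARITY FOR TAME CONVEX PROBLEMS AND LAGRANGIAN DUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study proximal-type methods for solvable maximal monotone inclusions in finite dimensions with tame (for example, semialgebraic) data. We prove that the error of the current iterate is at most a constant times the displacement over the second half of the run. No constraint qualification, second-order condition or uniqueness is assumed, and no Hölder exponent appears. The constant depends on the trajectory. The proximal parameters must be bounded away from zero. If relative errors are allowed in the subproblems, each parameter must also be asymptotically negligible compared with the sum of the preceding ones.

For convex problems, this gives a primal-dual error bound for the proximal method of multipliers and a dual bound for the classical method. For Lagrangian relaxation of possibly nonconvex problems over compact sets, it gives bounds on the multiplier error and on the dual optimality gap of the proximal bundle method with bounded parameters. Under the above growth restriction on the parameters, each of the two dual methods either converges linearly, or its error vector is given with vanishing relative error by an explicit formula in three iterates. Examples show that tameness and the growth restriction cannot be dropped.

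**Key words.** Error bound, stopping test, augmented Lagrangian, Lagrangian relaxation, bundle method, monotone operator, semialgebraic problem.

**AMS subject classifications.** 90C25, 90C30, 47H05, 65K05

## 1 Introduction

This paper concerns the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & F(x)=0,\ G(x)\le 0,\ x\in X,\end{array}\tag{1.1}$$

where $X\subset\mathbf R^n$ is nonempty and closed, and $f:X\to\mathbf R$, $F:X\to\mathbf R^l$, $G:X\to\mathbf R^m$ are continuous. We call (1.1) convex if $X$, $f$ and the components of $G$ are convex and $F$ is affine. Put $g=(F,G)$ and $\Lambda=\mathbf R^l\times\mathbf R^m_+$. The Lagrangian and the dual function are

$$L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle,\qquad \varphi(\lambda)=\inf_{x\in X}L(x,\lambda),\qquad\lambda\in\Lambda,$$

with $\varphi=-\infty$ outside $\Lambda$. A dual solution is a point where $\varphi$ attains a finite maximum, denoted by $\bar\varphi$.

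To stop an algorithm for (1.1) reliably, one needs a computable quantity that bounds the distance to a solution. Izmailov and Solodov [14] observed that such a bound need only hold along the trajectories of the algorithm, and they called bounds of this kind *algorithm-based*. For smooth problems, assuming primal convergence, dual boundedness and a weak second-order sufficient condition, they proved that the method of multipliers and the dual subgradient method satisfy

$$\|x^k-\bar x\|=O(\delta_k^{1/2}),\tag{1.2}$$

where $\delta_k$ is a constraint residual. They left bundle methods for future work. Near multipliers that satisfy the usual second-order sufficient condition, or that are noncritical in the equality-constrained case, the method of multipliers is now known to converge linearly [11, 13]. Linear convergence of proximal methods also follows from a Lipschitzian error bound for the underlying operator; see [17], and [7] for recent results on conic problems.

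Much less is available without such assumptions. For semialgebraic data, the Łojasiewicz inequality bounds the error by some power of the residual, which leads to upper estimates for convergence rates [4, 16]. But the exponent is usually unknown, and it can be very small. In semidefinite programming it can be $2^{-d}$, where $d$ is the singularity degree [23]. Sremac, Woerdeman and Wolkowicz [22] report a problem with $5\times5$ matrices on which a solver stops with residual $5.46\times10^{-12}$ and error $9.15\times10^{-2}$. They obtain *lower* estimates of the error along central paths.

We show that an algorithm-based *upper* estimate with exponent one holds however degenerate the problem is. Let a method generate iterates $z^k$ using penalty or proximal parameters $c_k\ge\bar c>0$. Set $t_0=0$ and, for $k\ge1$,

$$t_k=\sum_{i=0}^{k-1}c_i,\qquad j(k)=\max\{j\mid t_j\le t_k/2\},\qquad d_k=\|z^k-z^{j(k)}\|.\tag{1.3}$$

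For a constant parameter, $j(k)=\lfloor k/2\rfloor$. Suppose that the method is of proximal type (see Section 3) and is applied to a tame maximal monotone operator that has a zero. Suppose also that either the subproblems are solved exactly, or

$$c_k/t_k\to0.\tag{1.4}$$

Condition (1.4) holds, for example, when $\{c_k\}$ is bounded. Theorem 3.1 states that every doubling of $t_k$ reduces the distance to the limit $\bar z$ by a fixed factor. Consequently,

$$\|z^k-\bar z\|=O(d_k),\tag{1.5}$$

and $d_k$ is of exactly the same order as $\|z^{j(k)}-\bar z\|$. Under (1.4), either the convergence is linear, or $d_k$ is of exactly the same order as the current error. In the second case, and for subdifferential operators, Theorem 3.2 gives an asymptotically exact formula for the error.

Only the problem has to be tame. The parameters and the inexact solutions can be chosen in any admissible way, so the method need not iterate a fixed mapping. Section 4 applies the results to the proximal and classical methods of multipliers for convex problems. Section 5 applies them to bundle methods for Lagrangian relaxation, where (1.1) need not be convex.

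Estimating an error by comparison with a computation of twice the effort is Runge's rule. In finite element analysis, the contraction property behind this rule is called the saturation assumption [1]. Here that property is proved. The closest precedent we know for the exact orders in Theorems 3.1 and 3.2 is the result of Kurdyka, Mostowski and Parusiński [15] that a convergent trajectory of an analytic gradient field has a rational characteristic exponent from a finite set. Their argument uses the values of the function, and a general monotone operator has no such function. We instead attach an exponent to each direction at $\bar z$, and show that the iterates cannot escape from the slowest directions that they approach.

The constants in our estimates depend on the trajectory, and this is unavoidable (Example 4.1). For the two purely dual methods, our estimates of the primal distance require quadratic growth of the Lagrangian. Our results also do not contain (1.2), which needs neither convexity nor tameness.

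All norms are Euclidean. We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$.

## 2 Sensitivity of Tame Inclusions

A set is *tame* if it is globally subanalytic, and a function or an operator is tame if its graph is. Semialgebraic sets are tame, as are restrictions of real-analytic functions to compact boxes. Problem (1.1) is tame if $X$, $f$, $F$ and $G$ are. We use the following facts; see [8], in particular Sections 4 and 5 there.

**(T1)** A set defined from tame sets by a first-order formula is tame. In particular, infima and limits of tame families are tame, as are subdifferentials of tame convex functions.

**(T2)** A tame set is a finite union of connected $C^1$ manifolds.

**(T3)** Let $\omega:\Pi\times(0,\infty)\to\mathbf R$ be tame. There is a finite set $\mathcal P$ of rational numbers such that, for each $\pi\in\Pi$, either $\omega(\pi,r)=0$ for all small $r$, or $\omega(\pi,r)/r^p$ has a finite nonzero limit as $r\to0+$ for some $p\in\mathcal P$.

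Let $A:\mathbf R^N\rightrightarrows\mathbf R^N$ be a tame operator with closed graph, let $Z=A^{-1}(0)$, and let $S$ be the unit sphere. For $\bar z\in Z$, $u\in S$ and $\theta,r>0$, define

$$\omega(\bar z,u,\theta,r)=\min\big\{r,\ \inf\{\|a\|\mid a\in A(w),\ \|w-\bar z-ru\|\le\theta r\}\big\}.$$

Up to the truncation at $r$, this is the smallest perturbation of the inclusion $0\in A(z)$ that produces a solution near $\bar z+ru$. The infimum is attained when it is finite.

By (T3), $\omega$ has an exponent in $\mathcal P\cup\{\infty\}$ as $r\to0+$. Here $\mathcal P\subset[1,\infty)$ is a finite set of rationals depending only on $A$, and exponent $\infty$ means that $\omega$ vanishes for small $r$. Fix $\bar z$ and denote this exponent by $p(u,\theta)$. It is nondecreasing in $\theta$, and so it is constant for small $\theta$. Denote this constant by $p(u)$, and put

$$W_p=\{u\in S\mid p(u)\ge p\}.$$

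**Proposition 2.1** *The exponents have the following properties.*

*(i) If $p(u)<\infty$, $a^i\in A(w^i)$, $r_i\to0+$ and $(w^i-\bar z)/r_i\to u$, then $\liminf\|a^i\|/r_i^{p(u)}>0$.*

*(ii) If $p(u)=\infty$, then $\operatorname{dist}(\bar z+ru,Z)=o(r)$.*

*(iii) Let $1<p<\infty$, $W_p\ne\emptyset$ and $\theta>0$. There are $M,\bar r>0$ such that, whenever $0<r\le\bar r$ and $\operatorname{dist}(u,W_p)\le\theta$, one can find $w$ and $a\in A(w)$ with*

$$\|w-\bar z-ru\|\le3\theta r,\qquad\|a\|\le Mr^p.$$

**Proof.** For (i), take $\theta$ with $p(u,\theta)=p(u)$. Then $\|a^i\|\ge\omega(\bar z,u,\theta,r_i)$ for large $i$. In (ii), for every $\theta$ the infimum is zero and is attained for all small $r$.

For (iii), choose a finite subset of $W_p$ whose closed $\theta$-neighbourhood contains $W_p$. For each $v$ in this subset, $\omega(\bar z,v,\theta,r)=O(r^p)$. Since $p>1$, the truncation is inactive for small $r$. It remains to take a minimizing pair $(w,a)$ for a point $v$ with $\|v-u\|\le2\theta$. ■

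## 3 Proximal-Type Sequences

In this section, $A$ is tame and maximal monotone, $Z=A^{-1}(0)\ne\emptyset$, and $c_k\ge\bar c>0$. We say that $\{z^k\}$ is of *proximal type* if there are points $y^k$ and a number $\gamma>0$ such that, for all $k$,

$$\|z^{k+1}-w\|^2\le\|z^k-w\|^2+2c_k\langle a,w-y^k\rangle\qquad\forall\,w,\ \forall\,a\in A(w),\tag{3.1}$$

$$\|z^{k+1}-w\|^2\le\|z^k-w\|^2-\gamma\|y^k-z^k\|^2\qquad\forall\,w\in Z.\tag{3.2}$$

The sequence is *exact* if $(z^k-z^{k+1})/c_k\in A(z^{k+1})$ for all $k$.

The main example is the hybrid proximal extragradient method of Solodov and Svaiter [21]. There $z^{k+1}=z^k-c_kv^k$, where, for a fixed $\sigma\in[0,1)$ and some $\varepsilon_k\ge0$,

$$\begin{gathered}\langle v^k-a,y^k-w\rangle\ge-\varepsilon_k\quad\forall\,w,\ \forall\,a\in A(w),\\ \|z^{k+1}-y^k\|^2+2c_k\varepsilon_k\le\sigma^2\|z^k-y^k\|^2.\end{gathered}\tag{3.3}$$

Conditions (3.1) and (3.2), with $\gamma=1-\sigma^2$, follow from the identity

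$$\|z'-w\|^2-\|z-w\|^2=\|z'-y\|^2-\|z-y\|^2+2\langle z-z',w-y\rangle.\tag{3.4}$$

The Douglas–Rachford iteration, which underlies ADMM, is an exact sequence for a suitable operator [9].

We begin with an averaging argument of the kind used in [18]. For $j<k$, put $y^{j,k}=(t_k-t_j)^{-1}\sum_{i=j}^{k-1}c_iy^i$. Summing (3.1) gives

$$\|z^k-w\|^2\le\|z^j-w\|^2+2(t_k-t_j)\langle a,w-y^{j,k}\rangle\qquad\forall\,w,\ \forall\,a\in A(w).\tag{3.5}$$

**Proposition 3.1** *Let $\{z^k\}$ be of proximal type. For any $j<k$, there are $w$ and $a\in A(w)$ such that*

$$\|w-z^j\|\le2\|y^{j,k}-z^j\|,\qquad(t_k-t_j)\|a\|\le3\|y^{j,k}-z^j\|.$$

*The sequence converges to some $\bar z\in Z$, and $\|z^{k+1}-\bar z\|<\|z^k-\bar z\|$ whenever $z^k\ne\bar z$.*

**Proof.** Write $y=y^{j,k}$. By Minty's theorem, there are $w$ and $a\in A(w)$ with $w+(t_k-t_j)a=y+z^j-z^k$. For this pair, (3.4) and (3.5) yield

$$\|z^k-y\|^2+2\|w-y\|^2\le\|z^j-y\|^2.$$

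Both estimates now follow from the triangle inequality.

By (3.2), the sequence is bounded and $y^k-z^k\to0$. The estimates with $k=j+1$ show that every cluster point lies in $Z$. By (3.2) again, the whole sequence converges to such a point $\bar z$. If $\|z^{k+1}-\bar z\|=\|z^k-\bar z\|$, then $y^k=z^k$, and so $z^k\in Z$. Taking $w=z^k$ in (3.2) for all later indices gives $\bar z=z^k$. ■

In the rest of this section, the proofs are written with $\bar z=0$. For the next two propositions, assume that $z^k\ne0$ for all $k$. Put

$$r_k=\|z^k\|,\qquad u^k=z^k/r_k,$$

and let $U$ be the set of cluster points of $\{u^k\}$. By (3.2), $\|y^i\|\le(1+\gamma^{-1/2})r_i$. Hence, with $K=5+\gamma^{-1/2}$, inequality (3.5) implies

$$\|z^i-w\|^2\le\|z^j-w\|^2+2K(t_i-t_j)r_j\|a\|\quad\text{if } j\le i,\ a\in A(w),\ \|w\|\le4r_j.\tag{3.6}$$

The next result says that a direction with exponent $p$ forces the error to decrease within a time of order $r_j^{1-p}$. The main point is to exclude rotation around the solution at a nearly constant distance.

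**Proposition 3.2** *It holds that $p(u)<\infty$ for all $u\in U$. Moreover, let $V\subset S$ be closed, and let $\bar p\in[1,\infty)$ satisfy $p(u)\le\bar p$ on $U\cap V$. Then for every $\alpha>0$ there is $q\in(0,1)$ such that, for all large $j$,*

$$u^j\in V,\quad t_k-t_j\ge\alpha r_j^{1-\bar p}\quad\Longrightarrow\quad r_k\le qr_j.$$

**Proof.** Suppose that $u\in U$ and $p(u)=\infty$. By Proposition 2.1(ii), there are $k$ and $w\in Z$ with $\|z^k-w\|\le r_k/4$. By (3.2), the limit $0$ is also within $r_k/4$ of $w$. This gives $r_k\le r_k/2$, which is impossible.

Suppose that the second assertion fails. Then there is a sequence of pairs $(j,k)$ satisfying its premises, along which

$$j\to\infty,\qquad r_k/r_j\to1,\qquad u^j\to u\in U\cap V.$$

Put $p'=p(u)\le\bar p$. If $p'=1$, replace $\alpha$ by $\bar c$. In either case, decrease $k$ to the first index with $t_k-t_j\ge\alpha r_j^{1-p'}$. Since $\{r_i\}$ decreases, we still have $r_k/r_j\to1$. We claim that

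$$\max_{j\le i<k}\|z^i-z^j\|=o(r_j).\tag{3.7}$$

If $p'=1$, then $k=j+1$ and there is nothing to prove. Let $p'>1$, and fix $\theta,\rho\in(0,1)$. Apply Proposition 2.1(iii) with radius $\rho r_j$ and direction $u^j$. For large $j$, it gives $w$ and $a\in A(w)$ with

$$\|w-\rho z^j\|\le3\theta\rho r_j,\qquad\|a\|\le M\rho^{p'}r_j^{p'},$$

where $M$ does not depend on $\rho$. For $j\le i<k$ we have $t_i-t_j<\alpha r_j^{1-p'}$, so (3.6) gives

$$2\langle w,z^j-z^i\rangle\le r_j^2-r_k^2+2\alpha KM\rho^{p'}r_j^2.$$

On the other hand, $2\langle z^j,z^j-z^i\rangle\ge\|z^j-z^i\|^2$ because $r_i\le r_j$. Therefore

$$2\langle w,z^j-z^i\rangle\ge\rho\|z^j-z^i\|^2-12\theta\rho r_j^2.$$

Combining these inequalities, we get

$$\frac{\|z^i-z^j\|^2}{r_j^2}\le12\theta+2\alpha KM\rho^{p'-1}+\frac{1-r_k^2/r_j^2}{\rho}.$$

Letting first $j\to\infty$, then $\rho\to0$, and then $\theta\to0$ proves (3.7).

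By (3.2), $\gamma\|y^i-z^i\|^2\le r_j^2-r_k^2=o(r_j^2)$ for $j\le i<k$. Together with (3.7), this gives $\|y^{j,k}-z^j\|=o(r_j)$. Proposition 3.1 then provides pairs $(w,a)$ in the graph of $A$ with $w/r_j\to u$ and $\|a\|=o(r_j^{p'})$. This contradicts Proposition 2.1(i). ■

Now put

$$p=\max_{u\in U}p(u)\in\mathcal P,\qquad\tau_k=r_k^{1-p}.$$

The sequence $\{\tau_k\}$ is nondecreasing. When $p>1$, call an index $j$ *$\theta$-slow* if $\operatorname{dist}(u^j,W_p)\le\theta$. Since $U$ meets $W_p$, there are infinitely many such indices.

**Proposition 3.3** *Let $p>1$ and $0<\theta\le1/100$.*

*(i) There is $\alpha_\theta>0$ such that, if $j$ is large and $\theta$-slow, then $\|z^i-z^j\|\le7\theta r_j$ whenever $0\le t_i-t_j\le\alpha_\theta\tau_j$.*

*(ii) For any $\alpha>0$ and $\beta\in(0,1)$, there is $\varepsilon>0$ with the following property for all large $j$. If*

$$t_k-t_j\ge\alpha\tau_j,\qquad r_k\ge\beta r_j,\qquad c_i\le\varepsilon\tau_j\quad(j\le i<k),$$

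*then some index in $[j,k]$ is $\theta$-slow.*

**Proof.** (i) Proposition 2.1(iii) gives $w$ and $a\in A(w)$ with $\|w-z^j\|\le3\theta r_j$ and $\|a\|\le Mr_j^p$. With $\alpha_\theta=7\theta^2/(2KM)$, inequality (3.6) yields $\|z^i-w\|\le4\theta r_j$.

(ii) Let $V=\{u\in S\mid\operatorname{dist}(u,W_p)\ge\theta\}$. Since $\mathcal P$ is finite, there is $\bar p\in[1,p)$ with $p(u)\le\bar p$ on $V$. Take $q$ from Proposition 3.2 for these $V$ and $\bar p$, with the constant $\alpha$ there equal to $1$. Choose a positive integer $\nu$ with $q^\nu<\beta$, and put $\varepsilon=\alpha/(2\nu)$.

The range $[j,k]$ contains $\nu$ consecutive blocks of steps, each of duration between $\varepsilon\tau_j$ and $2\varepsilon\tau_j$. For large $j$ and all $i\in[j,k]$,

$$r_i^{1-\bar p}\le(\beta r_j)^{1-\bar p}\le\varepsilon\tau_j.$$

If no index in $[j,k]$ were $\theta$-slow, each block would therefore multiply the error by at most $q$. This would give $r_k\le q^\nu r_j<\beta r_j$, a contradiction. ■

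We can now prove the main result.

**Theorem 3.1** *Let $A$ be tame and maximal monotone with $Z\ne\emptyset$. Let $\{z^k\}$ be of proximal type, with $c_k\ge\bar c>0$ and limit $\bar z$. Suppose that the sequence is exact or that (1.4) holds.*

*(i) There is $q\in(0,1)$, depending on the sequence, such that*

$$\|z^k-\bar z\|\le q\|z^j-\bar z\|\qquad\text{whenever } k>j \text{ and } t_k\ge2t_j.\tag{3.8}$$

*Consequently, for all $k\ge1$,*

$$\|z^k-\bar z\|\le\frac{q}{1-q}\,d_k,\qquad\frac{d_k}{2}\le\|z^{j(k)}-\bar z\|\le\frac{d_k}{1-q}.\tag{3.9}$$

*(ii) If (1.4) holds, then one of the following alternatives occurs.*

*(a) The convergence is Q-linear, and $\|z^k-\bar z\|\asymp\|z^{k+1}-z^k\|$.*

*(b) It holds that $\|z^k-\bar z\|\asymp d_k\asymp t_k^{-b}$, where $b$ belongs to a finite set of positive rationals depending only on $A$.*

**Proof.** The bounds (3.9) follow from (3.8) by the triangle inequality. By the strict decrease in Proposition 3.1, any finite number of indices $j$ can be accommodated by increasing $q$. This also settles the case of finite termination, in which (a) holds. Assume therefore that $z^k\ne0$ for all $k$.

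If $p=1$, Proposition 3.2 with $V=S$ and $\alpha=\bar c$ gives $r_{j+1}\le qr_j$ for large $j$. This proves (3.8) and (a). From now on, let $p>1$.

*Step 1: if (1.4) holds, then $t_k=O(\tau_k)$.* By Proposition 3.2 with $V=S$, there is $Q>1$ such that $t_k-t_j\ge\tau_j$ implies $\tau_k\ge Q\tau_j$ for large $j$. By (1.4), $t_{i+1}\le Q^{1/2}t_i$ for large $i$. Fix a large $k_0$, and let $k_{\nu+1}$ be the first index with $t_{k_{\nu+1}}\ge t_{k_\nu}+\tau_{k_\nu}$. Then

$$\frac{t_{k_{\nu+1}}}{\tau_{k_{\nu+1}}}\le Q^{-1/2}\left(\frac{t_{k_\nu}}{\tau_{k_\nu}}+1\right),$$

so these ratios are bounded. For $k_\nu\le k<k_{\nu+1}$, we have $t_k/\tau_k\le t_{k_\nu}/\tau_{k_\nu}+1$.

*Step 2: $\tau_k=O(t_k)$.* Fix $\theta=1/100$ and write "slow" for "$\theta$-slow". We show that there is $\kappa>0$ such that every large slow index $j$ is followed by a slow index $k>j$ with

$$r_i\ge r_j/2\quad(j\le i<k),\qquad t_k\ge\kappa\tau_k.\tag{3.10}$$

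This suffices. Indeed, repeating (3.10) produces an infinite chain of slow indices. If $k<k'$ are consecutive members of the chain, $k$ is not its first member, and $k\le i<k'$, then

$$t_i\ge t_k\ge\kappa\tau_k\ge2^{1-p}\kappa\tau_i.$$

Let $j^+$ be the last index with $t_{j^+}-t_j\le\alpha_\theta\tau_j$. By Proposition 3.3(i),

$$\|z^i-z^j\|\le7\theta r_j,\qquad r_i\ge r_j/2,\qquad\tau_j\le\tau_i\le2^{p-1}\tau_j\qquad(j\le i\le j^+).\tag{3.11}$$

Put $\alpha=2^{1-p}\alpha_\theta/4$. Take $\varepsilon\le\alpha_\theta/4$ from Proposition 3.3(ii) for this $\alpha$ and $\beta=1/2$.

Suppose first that $c_i\le\varepsilon\tau_j$ for all $i\in[j,j^+]$. Under (1.4), this is always so for large $j$, by Step 1 and (3.11). Then $t_{j^+}-t_j\ge3\alpha_\theta\tau_j/4$. The first index $j'$ with $t_{j'}-t_j\ge\alpha_\theta\tau_j/4$ satisfies $t_{j'}-t_j\le\alpha_\theta\tau_j/2$. Hence $t_{j^+}-t_{j'}\ge\alpha\tau_{j'}$, and Proposition 3.3(ii) gives a slow index $k\in[j',j^+]$. Since $t_k\ge\alpha_\theta\tau_j/4\ge\alpha\tau_k$, condition (3.10) holds.

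Suppose now that $c_i>\varepsilon\tau_j$ for some $i\in[j,j^+]$. By the preceding observation, we may assume that the sequence is exact. Put $k=i+1$, so that $a^k=(z^i-z^k)/c_i\in A(z^k)$. We claim that

$$c_ir_k^p\ge\kappa'r_j\tag{3.12}$$

for a constant $\kappa'>0$ independent of $j$.

If $r_k\ge\theta r_j$, then $c_ir_k^p\ge\varepsilon\theta^pr_j$. If $r_k<\theta r_j$, use Proposition 2.1(iii) to find $w$ and $a\in A(w)$ with

$$\|w-2r_ku^j\|\le6\theta r_k,\qquad\|a\|\le2^pMr_k^p.$$

Monotonicity gives $\langle z^i-z^k-c_ia,\,w-z^k\rangle\le0$. If $c_i\|a\|\le\theta r_j$, the first factor is within $9\theta r_j$ of $r_ju^j$. The second factor satisfies $\langle u^j,w-z^k\rangle\ge(1-6\theta)r_k$ and $\|w-z^k\|\le4r_k$. The inner product would then be at least $(1-42\theta)r_jr_k>0$. Hence $c_i\|a\|>\theta r_j$, which proves (3.12).

From (3.12) we obtain $t_k\ge c_i\ge\kappa'\tau_k$ and

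$$\|a^k\|\le2r_j/c_i\le(2/\kappa')r_k^p.$$

Every large index $k$ satisfying the last bound is slow. Otherwise, such indices would have a cluster direction $u$ with $p(u)<p$, contrary to Proposition 2.1(i). Thus (3.10) holds in this case too.

*Step 3.* By Step 2, there is $\alpha'>0$ with $t_j\ge\alpha'r_j^{1-p}$ for large $j$. If $t_k\ge2t_j$, then $t_k-t_j\ge\alpha'r_j^{1-p}$, and Proposition 3.2 with $V=S$ gives (3.8).

Under (1.4), Steps 1 and 2 give $r_k\asymp t_k^{-b}$ with $b=1/(p-1)$. Also $t_{j(k)}/t_k\to1/2$, so (3.9) gives $d_k\asymp r_{j(k)}\asymp r_k$. This is (b). ■

By (3.2), $\operatorname{dist}(z^k,Z)\le\|z^k-\bar z\|\le2\operatorname{dist}(z^k,Z)$. The theorem therefore estimates the distance to the whole solution set as well.

The unknown constant in (3.9) can be replaced by one computed from the run. Assume that the sequence does not terminate, so that $d_i>0$, and put

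$$C_k=\max_{1\le i\le k}\frac{\|z^i-z^k\|}{d_i},\qquad C=\sup_{i\ge1}\frac{\|z^i-\bar z\|}{d_i}.$$

By (3.9), $C$ is finite. Clearly $C_k\le2C$ and $\liminf C_k\ge C$. Hence $\|z^k-\bar z\|\le2C_kd_k$ for all large $k$, and the right-hand side is computable and of order $d_k$.

For subdifferential operators, the error in the sublinear case can be recovered asymptotically by a formula of Aitken type. The proof uses two known ideas: the decrease of the Rayleigh quotient along homogeneous gradient flows (see [6]), and a Lyapunov argument for asymptotic trajectories (see [2]).

**Theorem 3.2** *In Theorem 3.1, let $A=\partial h$, where $h$ is tame, closed, proper and convex. Suppose that (1.4) and alternative (b) hold. Then $t_k^b\|z^k-\bar z\|$ has a finite positive limit, and*

$$\bar z=z^k+\frac{d_k}{d_{j(k)}-d_k}\,(z^k-z^{j(k)})+o(\|z^k-\bar z\|).\tag{3.13}$$

*In particular,*

$$\|z^k-\bar z\|=(1+o(1))\,\frac{d_k^2}{d_{j(k)}-d_k}.\tag{3.14}$$

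**Proof.** Normalize so that $h(0)=0$. Here $p=1+1/b$ and $\tau_k\asymp t_k$. Put $z(t)=z^k$ for $t_k\le t<t_{k+1}$, and define

$$\zeta_T(s)=T^bz(Ts),\qquad h_T(w)=T^{2b+1}h(T^{-b}w).$$

*Step 1: limits of the rescaled sequence.* Fix $\theta\in(0,1/100]$ and $\eta\in(0,1/2)$. By Proposition 3.3(ii) and (1.4), for large $k$ there is a $\theta$-slow index $i$ with $(1-\eta)t_k\le t_i\le t_k$. If $\eta$ is small enough in terms of $\alpha_\theta$, Proposition 3.3(i) gives

$$\|z^{k'}-z^k\|\le14\theta r_i\le C'\theta r_k\qquad\text{whenever } t_k\le t_{k'}\le(1+\eta)t_k,$$

with $C'$ independent of $\theta$. In particular, $r_{k+1}/r_k\to1$, and so $\|y^k-z^k\|=o(r_k)$ by (3.2).

The same estimate permits the Arzelà–Ascoli argument. Every sequence $T\to\infty$ has a subsequence along which $\zeta_T$ converges locally uniformly on $(0,\infty)$ to a continuous curve $\zeta$. Any such limit curve satisfies $\|\zeta(s)\|\asymp s^{-b}$.

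The distance from a fixed point to the epigraph of $h_T$ is a bounded tame function of $T$, and so it has a limit. Thus $h_T$ epi-converges to a tame closed convex function $H\ge0$ with $H(0)=0$. Since $h_{\rho T}(w)=\rho^{2b+1}h_T(\rho^{-b}w)$, the function $H$ is positively homogeneous of degree $p+1$.

By Attouch's theorem [20, Theorem 12.35], the graphs of $\partial h_T$ converge to the graph of $\partial H$. Passing to the limit in (3.5), we obtain

$$\|\zeta(s_2)-w\|^2\le\|\zeta(s_1)-w\|^2+2\int_{s_1}^{s_2}\langle a,w-\zeta(s)\rangle\,ds$$

for all $a\in\partial H(w)$ and $0<s_1<s_2$. A continuous curve with this property is a gradient curve of $H$ [5, Proposition 3.6 and Theorem 3.2]. That is, $\zeta$ and $H\circ\zeta$ are locally Lipschitz on $(0,\infty)$, and almost everywhere

$$-\zeta'\in\partial H(\zeta),\qquad(H\circ\zeta)'=-\|\zeta'\|^2.$$

*Step 2: a monotone quantity.* Put $\varrho=\|\zeta\|$ and $R=H(\zeta)/\varrho^{p+1}$. Euler's identity gives $\varrho\varrho'=-(p+1)H(\zeta)$. Hence

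$$(\varrho^{1-p})'=(p^2-1)R,\qquad R'=-\frac{\|\zeta'\|^2-(\varrho')^2}{\varrho^{p+1}}\le0.$$

Thus $\varrho^{1-p}$ is concave, and it tends to zero as $s\to0+$. It follows that $\psi_\zeta(s)=\varrho(s)^{1-p}/s$ is nonincreasing.

Suppose that $\psi_\zeta$ equals a constant $\ell$ on an interval. Then $R$ is constant there, so $\|\zeta'\|=|\varrho'|$ and $u=\zeta/\varrho$ is constant. Moreover, $\ell=(p^2-1)H(u)$, and $u$ belongs to the tame set

$$\Sigma=\{u\in S\cap\operatorname{dom}H\mid(p+1)H(u)u\in\partial H(u)\}.$$

For $u,v\in\Sigma$, the subgradient inequality reads

$$H(v)\ge H(u)\Big(1-\frac{p+1}{2}\|v-u\|^2\Big).$$

Interchanging $u$ and $v$, we see that $H$ has zero derivative along any $C^1$ manifold contained in $\Sigma$. By (T2), the set $\mathcal C=(p^2-1)H(\Sigma)$ is finite.

*Step 3.* Put $\psi_\nu=\|z(2^\nu)\|^{1-p}/2^\nu$. This sequence is bounded and bounded away from zero. Every cluster point of $(\psi_\nu,\psi_{\nu+1})$ has the form $(\psi_\zeta(1),\psi_\zeta(2))$ for a limit curve $\zeta$.

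If $\{\psi_\nu\}$ did not converge, there would be $\ell\notin\mathcal C$ with $\psi_\nu\le\ell\le\psi_{\nu+1}$ for infinitely many $\nu$. For a corresponding limit curve, monotonicity would give $\psi_\zeta=\ell$ on $[1,2]$, contrary to Step 2. Hence $\psi_\nu$ tends to some $\ell>0$.

For every limit curve along $T=2^\nu$, the monotone function $\psi_\zeta$ equals $\ell$ at all integer powers of $2$, and hence everywhere. By Step 2, $\zeta(s)=(\ell s)^{-b}u$ for some $u\in S$. Writing $t_k=2^\nu s$ with $s\in[1,2)$, and using $t_{j(k)}/t_k\to1/2$, we conclude that

$$t_k^br_k\to\ell^{-b},\qquad z^{j(k)}=2^bz^k+o(r_k).$$

Therefore $d_k/r_k\to2^b-1$ and $d_{j(k)}/d_k\to2^b$. Relations (3.13) and (3.14) follow. ■

## 4 Augmented Lagrangian

In this section, (1.1) is convex. For $c>0$, the usual augmented Lagrangian can be written as

$$L_c(x,\lambda)=\max_{w\in\Lambda}\Big\{L(x,w)-\frac{1}{2c}\|w-\lambda\|^2\Big\}.\tag{4.1}$$

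The maximum is attained at the projection $P_\Lambda(\lambda+cg(x))$. Functions of $x$ are extended by $+\infty$ outside $X$.

We use the following standard facts; see [19]. The operator

$$A(x,\lambda)=\partial_xL(x,\lambda)\times\big(N_\Lambda(\lambda)-g(x)\big),\qquad(x,\lambda)\in X\times\Lambda,\tag{4.2}$$

where $N_\Lambda$ is the normal cone, is maximal monotone. Its zeros are the saddle points of $L$. Furthermore,

$$\begin{gathered}\partial_xL_c(x,\lambda)=\partial_xL\big(x,P_\Lambda(\lambda+cg(x))\big),\\ \inf_{x\in X}L_c(x,\lambda)=\max_{w}\Big\{\varphi(w)-\frac{1}{2c}\|w-\lambda\|^2\Big\}.\end{gathered}\tag{4.3}$$

We first treat the proximal method of multipliers [19], in a hybrid inexact form (cf. [12]). Fix $\sigma\in[0,1)$. Given $z^k=(x^k,\lambda^k)$, the method finds $\tilde x^k\in X$ and $e^k$ such that, with $\lambda^{k+1}=P_\Lambda(\lambda^k+c_kg(\tilde x^k))$,

$$e^k\in\partial_xL_{c_k}(\tilde x^k,\lambda^k)+\frac{\tilde x^k-x^k}{c_k},\qquad c_k\|e^k\|\le\sigma\|(\tilde x^k,\lambda^{k+1})-z^k\|.\tag{4.4}$$

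It then sets $x^{k+1}=\tilde x^k-c_ke^k$. The choice $\sigma=0$ gives the exact method.

**Theorem 4.1** *Let (1.1) be tame and convex, and let $L$ have a saddle point. Let $c_k\ge\bar c>0$, and suppose that $\sigma=0$ or that (1.4) holds. Then the sequence $z^k=(x^k,\lambda^k)$ generated by (4.4) converges to a saddle point $(\bar x,\bar\lambda)$, and the conclusions of Theorem 3.1 hold for it. In particular,*

$$\|x^k-\bar x\|+\|\lambda^k-\bar\lambda\|=O\big(\|x^k-x^{j(k)}\|+\|\lambda^k-\lambda^{j(k)}\|\big).$$

**Proof.** The operator (4.2) is tame by (T1). Put $y^k=(\tilde x^k,\lambda^{k+1})$ and $v^k=(z^k-z^{k+1})/c_k$. By (4.3), (4.4) and the definition of $\lambda^{k+1}$, we have $v^k\in A(y^k)$. Also $\|z^{k+1}-y^k\|=c_k\|e^k\|$. Thus (3.3) holds with $\varepsilon_k=0$, and the sequence is exact when $\sigma=0$. ■

Theorem 4.1 applies, for instance, to every semidefinite program with a primal-dual solution, whatever its singularity degree.

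We turn to the classical method of multipliers. Fix $\sigma\in[0,1/2)$. Given $\lambda^k\in\Lambda$, the method finds $x^k\in X$ such that, with $\lambda^{k+1}=P_\Lambda(\lambda^k+c_kg(x^k))$,

$$L_{c_k}(x^k,\lambda^k)\le\inf_{x\in X}L_{c_k}(x,\lambda^k)+\frac{\sigma^2}{2c_k}\|\lambda^{k+1}-\lambda^k\|^2.\tag{4.5}$$

From here on, $d_k=\|\lambda^k-\lambda^{j(k)}\|$. Define the averaged primal point

$$\hat x^k=\frac{1}{t_k-t_{j(k)}}\sum_{i=j(k)}^{k-1}c_ix^i.\tag{4.6}$$

The primal distance estimate will use the following growth condition at a dual solution $\bar\lambda$: for a solution $\bar x$ of (1.1) and some $\kappa>0$,

$$L(x,\bar\lambda)\ge\bar\varphi+\kappa\|x-\bar x\|^2\qquad\forall\,x\in X.\tag{4.7}$$

It holds at every saddle point when the problem is convex and $f$ is strongly convex.

**Theorem 4.2** *Let (1.1) be tame and convex and have a dual solution. Let $c_k\ge\bar c>0$, and suppose that $\sigma=0$ or that (1.4) holds. Then the sequence $\{\lambda^k\}$ generated by (4.5) converges to a dual solution $\bar\lambda$, and the following hold.*

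*(i) Theorems 3.1 and 3.2 apply with $z^k=\lambda^k$. In particular, $\|\lambda^k-\bar\lambda\|=O(d_k)$. Under (1.4), either the convergence is Q-linear or (3.13) and (3.14) hold.*

*(ii) $0\le L(\hat x^k,\bar\lambda)-\bar\varphi=O(d_k^2/t_k)$. If (4.7) holds at $\bar\lambda$, then $\|\hat x^k-\bar x\|=O(d_k/\sqrt{t_k})$.*

**Proof.** The function $h=-\varphi$ is tame, closed, proper and convex. Let $y^k$ be the maximizer in (4.3) for $\lambda=\lambda^k$ and $c=c_k$. Strong concavity in (4.1), together with (4.5), gives, for all $w\in\Lambda$,

$$\begin{aligned}\|\lambda^{k+1}-w\|^2\le{}&\|\lambda^k-w\|^2+2c_k\big(\varphi(y^k)-L(x^k,w)\big)\\&-\|y^k-\lambda^k\|^2+\sigma^2\|\lambda^{k+1}-\lambda^k\|^2.\end{aligned}$$

Taking $w=y^k$ yields $\|\lambda^{k+1}-y^k\|\le\sigma\|\lambda^{k+1}-\lambda^k\|$. Hence the sequence is exact if $\sigma=0$, and in general $(1-\sigma)\|\lambda^{k+1}-\lambda^k\|\le\|y^k-\lambda^k\|$. With $\gamma=1-\sigma^2/(1-\sigma)^2>0$, we obtain

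$$\|\lambda^{k+1}-w\|^2\le\|\lambda^k-w\|^2+2c_k\big(\varphi(y^k)-L(x^k,w)\big)-\gamma\|y^k-\lambda^k\|^2.\tag{4.8}$$

For $a\in\partial h(w)$,

$$\varphi(y^k)-L(x^k,w)\le h(w)-h(y^k)\le\langle a,w-y^k\rangle.$$

So (3.1) and (3.2) hold with $A=\partial h$, which proves (i).

Take $w=\bar\lambda$ in (4.8), sum from $j=j(k)$ to $k-1$, and use convexity of $L(\cdot,\bar\lambda)$. This gives

$$2(t_k-t_j)\big(L(\hat x^k,\bar\lambda)-\bar\varphi\big)\le\|\lambda^j-\bar\lambda\|^2.$$

Assertion (ii) follows from (3.9) and $t_k-t_j\ge t_k/2$. ■

The following examples mark the limits of Theorems 3.1 and 4.1. They have no constraints, so (4.4) with $\sigma=0$ is the proximal point method.

**Example 4.1** Let $f(x)=x_1^2/2+x_2^{p+1}/(p+1)$, where $p\ge3$ is odd. Take $\sigma=0$ and $c_k=1$.

From $x^0=(1,0)$, alternative (a) occurs and $\|x^k\|=\|f'(x^k)\|$. From $x^0=(0,1)$, alternative (b) occurs with $b=1/(p-1)$, and $\|x^k\|=\|f'(x^k)\|^{1/p}$. Thus no function of the residual norm has the order of the error along both trajectories.

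From $x^0=(0,\varepsilon)$, we have $\|x^2\|/\|x^1\|\to1$ as $\varepsilon\to0$. Hence $q$ in (3.8) cannot be chosen independently of the trajectory, even near the solution.

**Example 4.2** Tameness cannot be replaced by smoothness. Let $f'(x)=\operatorname{sign}(x)\exp(-1/|x|)$ on $\mathbf R$, with $f'(0)=0$. Then $f$ is strictly convex and of class $C^\infty$. Take $\sigma=0$, $c_k=1$ and $x^0>0$, so that $x^k$ decreases to zero.

If (3.8) held, then $x^j=O(j^{-\beta})$ for some $\beta>0$. Consequently,

$$(1-q)x^j\le x^j-x^{2j}\le j\exp(-1/x^j)=O\big((x^j)^{-1/\beta}\exp(-1/x^j)\big),$$

which is impossible as $x^j\to0$.

**Example 4.3** Condition (1.4) cannot be dropped for inexact iterations. Let $f(x)=x^4/4$, $c_k=10^k$, $\sigma=2/3$ and $x^0>0$. Iteration (4.4) reads

$$x^{k+1}=x^k-c_k(\tilde x^k)^3,\qquad|\tilde x^k-x^{k+1}|\le\tfrac23|\tilde x^k-x^k|.$$

Put $m_k=c_k(x^k)^2$. When $m_k<16$, take the exact step. The ratio $\rho=x^{k+1}/x^k$ solves $\rho+m_k\rho^3=1$, so $\rho>1/3$ and $m_{k+1}\ge10m_k/9$. Thus $m_k$ eventually reaches $16$.

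When $m_k\ge16$, take $\tilde x^k$ slightly below $(x^k/c_k)^{1/3}$, which is less than $0.4x^k$. This step is admissible, and it makes $x^{k+1}$ positive and as small as we wish. Choose it so that $m_{k+1}\le1/(k+1)$.

The following step is then exact, and $x^{k+2}/x^{k+1}\ge1-1/(k+1)$, although $t_{k+2}\ge2t_{k+1}$. This happens infinitely often, so (3.8) fails.

## 5 Lagrangian Relaxation

We now drop convexity and assume that $X$ is compact. In particular, $X$ may include integrality restrictions. The dual function is finite and concave on $\Lambda$, and we maximize it by the proximal bundle method [3].

The method keeps a model of $\varphi$, which is the minimum of finitely many affine functions. Each of them is a convex combination of functions $L(x,\cdot)$ with $x\in X$. A candidate maximizes the model minus a proximal term. It becomes the new center, in a serious step, if $\varphi$ increases by a fraction $\sigma\in(0,1)$ of the predicted amount.

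We number only the serious steps and assume that there are infinitely many. (Otherwise, under the standard rules, the last center is a dual solution.) By the optimality conditions for the candidate, each serious step has an aggregate linearization $\ell_k$ and an aggregate primal point $x^k$ (cf. [10]):

$$\ell_k=\sum_s\pi_{ks}L(x^{ks},\cdot),\qquad x^k=\sum_s\pi_{ks}x^{ks},\qquad x^{ks}\in X,\quad\pi_{ks}\ge0,\quad\sum_s\pi_{ks}=1.$$

The centers $\lambda^k\in\Lambda$ satisfy

$$\lambda^{k+1}=\operatorname*{argmax}_{\lambda\in\Lambda}\Big\{\ell_k(\lambda)-\frac{1}{2c_k}\|\lambda-\lambda^k\|^2\Big\},\tag{5.1}$$

$$\varphi(\lambda^{k+1})-\varphi(\lambda^k)\ge\sigma\big(\ell_k(\lambda^{k+1})-\varphi(\lambda^k)\big).\tag{5.2}$$

We use nothing else about the method. Serious steps need not decrease the distance to the dual solutions, but they become of proximal type once a coordinate is added.

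**Proposition 5.1** *Suppose that a dual solution exists and that $0<\bar c\le c_k\le\hat c$. Put*

$$\beta=2\hat c/\sigma,\qquad\xi_k=\big(\beta(\bar\varphi-\varphi(\lambda^k))\big)^{1/2}.$$

*Let $h(\lambda,0)=-\varphi(\lambda)$, and let $h(\lambda,\xi)=+\infty$ for $\xi\ne0$. Then $z^k=(\lambda^k,\xi_k)$ is of proximal type for $\partial h$. Moreover,*

$$\sigma\|\lambda^{k+1}-\lambda^k\|^2\le c_k\big(\varphi(\lambda^{k+1})-\varphi(\lambda^k)\big),\tag{5.3}$$

$$\|z^{k+1}-(w,0)\|^2\le\|z^k-(w,0)\|^2+2c_k\big(\varphi(\lambda^k)-\ell_k(w)\big)\qquad\forall\,w\in\Lambda.\tag{5.4}$$

**Proof.** Strong concavity in (5.1) gives, for $w\in\Lambda$,

$$\|\lambda^{k+1}-w\|^2+\|\lambda^{k+1}-\lambda^k\|^2\le\|\lambda^k-w\|^2+2c_k\big(\ell_k(\lambda^{k+1})-\ell_k(w)\big).$$

Taking $w=\lambda^k$ and using $\ell_k\ge\varphi$ and (5.2) proves (5.3). In particular, the dual values do not decrease. By (5.2),

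$$2c_k\big(\ell_k(\lambda^{k+1})-\varphi(\lambda^k)\big)\le\xi_k^2-\xi_{k+1}^2,$$

and (5.4) follows.

Put $y^k=(\lambda^k,0)$. Then $\varphi(\lambda^k)-\ell_k(w)\le h(w,0)-h(y^k)$, so the subgradient inequality gives (3.1). If $w$ is a dual solution, then $h(w,0)-h(y^k)=-\|y^k-z^k\|^2/\beta$. This gives (3.2) with $\gamma=2\bar c/\beta$. ■

Define $d_k=\|\lambda^k-\lambda^{j(k)}\|$ as before, define $\hat x^k$ by (4.6), and let

$$\Delta_k=\varphi(\lambda^k)-\varphi(\lambda^{j(k)})$$

be the improvement of the Lagrangian bound over the second half of the run.

**Theorem 5.1** *Let (1.1) be tame, with $X$ compact, and let a dual solution exist. Let $\{\lambda^k\}$ satisfy (5.1) and (5.2) with $0<\bar c\le c_k\le\hat c$. Then $\{\lambda^k\}$ converges to a dual solution $\bar\lambda$, and the following hold.*

*(i) $\bar\varphi-\varphi(\lambda^k)=O(\Delta_k)$ and $\|\lambda^k-\bar\lambda\|=O(d_k+\Delta_k^{1/2})$.*

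*(ii) Either $\{\lambda^k\}$ and $\{\varphi(\lambda^k)\}$ converge R-linearly, or $\|\lambda^k-\bar\lambda\|\asymp k^{-b}$ for a rational $b>0$, and (3.13) and (3.14) hold for $\{\lambda^k\}$.*

*(iii) If (4.7) holds at $\bar\lambda$, then $\|\hat x^k-\bar x\|=O(\Delta_k^{1/2})$.*

**Proof.** The function $h$ is tame and (1.4) holds, so Theorem 3.1 applies to $\{z^k\}$. Its limit is $\bar z=(\bar\lambda,0)$, where $\bar\lambda$ is a dual solution. Write $j=j(k)$. Since $(\xi_j-\xi_k)^2\le\xi_j^2-\xi_k^2=\beta\Delta_k$, estimate (3.9) gives

$$\|z^k-\bar z\|^2\le\|z^j-\bar z\|^2=O(d_k^2+\Delta_k).$$

This proves the second bound in (i). By (5.3) and the Cauchy–Schwarz inequality, $\sigma d_k^2\le(t_k-t_j)\Delta_k$. Summing (5.4) with $w=\bar\lambda$ therefore yields

$$\begin{aligned}&\frac{1}{t_k-t_j}\sum_{i=j}^{k-1}c_i\Big[\big(\bar\varphi-\varphi(\lambda^i)\big)+\big(\ell_i(\bar\lambda)-\bar\varphi\big)\Big]\\&\qquad\le\frac{\|z^j-\bar z\|^2}{2(t_k-t_j)}=O(\Delta_k).\end{aligned}\tag{5.5}$$

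Both terms in the brackets are nonnegative. The first is at least $\bar\varphi-\varphi(\lambda^k)$, which completes the proof of (i). Under (4.7), the second is at least $\kappa\sum_s\pi_{is}\|x^{is}-\bar x\|^2$, and convexity of the squared norm gives (iii).

If alternative (a) of Theorem 3.1 holds for $\{z^k\}$, we have the first case in (ii). If (b) holds, then (5.5) gives

$$\xi_k^2=O(\|z^j-\bar z\|^2/t_k)=o(\|z^k-\bar z\|^2).$$

The added coordinate is thus negligible. Since $t_k\asymp k$, the second case in (ii) follows from Theorems 3.1 and 3.2. ■

Assertions (i) and (ii) allow a positive duality gap and an unbounded set of dual solutions. The first bound in (i) justifies, for tame problems, stopping when the Lagrangian bound has ceased to improve: along each run, the improvement still available is at most a constant times the improvement obtained over the second half of the run.
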